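\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\title{When Do Drop Steps Die Out in Semi-Stochastic\\ Frank-Wolfe Algorithms with Away-Steps?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldfarb, Iyengar and Zhou proved linear convergence of a semi-stochastic Frank-Wolfe algorithm with away-steps, assuming that the probability of a drop step decays geometrically. We ask when this assumption is true. It fails on an open set of well-conditioned least squares problems with interior solutions. There the active set never settles, and the long-run fraction of drop steps can be arbitrarily close to the classical bound $1/2$. Nondegenerate sampling noise, however, suppresses drop steps when the batches grow slowly enough. For a strongly convex problem with unlimited data, on any polytope, geometric decay holds if and only if strict complementarity does. For a generic problem with $n$ observations, the probability of a drop step after iteration $k$ is $O(e^{-c\min\{k,\log n\}})$, and this is sharp up to the value of $c$.
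\end{abstract}

\section{Introduction}
\subsection{Motivations}
Many large estimation problems in statistics and machine learning take the form
\begin{align}
\min_{x\in\cP}\ F(x)\equiv\frac1n\sum_{i=1}^n F_i(x), \label{erm}
\end{align}
where the $F_i$ are smooth and convex and linear optimization over the polytope $\cP\subset\R^p$ is cheap. The Frank-Wolfe algorithm with away-steps \cite{Wol70} stores its iterate as a convex combination of an \emph{active set} of vertices. Each step moves either toward a vertex or away from an active one. An away step that is cut short because a weight reaches zero is a \emph{drop step}, and the usual analysis guarantees no progress for it.

Goldfarb, Iyengar and Zhou \cite{GIZ16} run this method on random batches of growing size. Let $D^{(k)}$ be the event that iteration $k$ is a drop step. Their convergence theorem assumes that
\begin{align}
\Prob(D^{(k)})\le(1-\rho)^{\beta k}\quad\text{for some }\beta\in(0,1), \tag{H}\label{H}
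\end{align}
where $\rho$ is their rate constant. This is a statement about the trajectory, and it is natural to ask which problems satisfy it. One might expect all nondegenerate problems to do so, because the iterates reach the optimal face in finite time and the steps then shrink geometrically. But a face that is not a simplex has more vertices than a representation needs, and a redundant vertex might enter and leave forever with ever smaller weights. We show that this happens robustly, and that sampling noise tends to stop it.

\subsection{Contributions}
First, for every $r\ge1$ we construct a polygon and an open set of least squares problems on which $r$ out of every $2r+2$ iterations are drop steps, forever (Theorem~\ref{thm:cycle}). So \eqref{H} can fail under strict complementarity, and the bound of $1/2$ on the fraction of drop steps cannot be lowered, even asymptotically.

Second, we determine the effect of nondegenerate noise on an arbitrary polytope (Theorems~\ref{thm:noise} and~\ref{thm:sharp}). With unlimited data, $\Prob(D^{(k)})$ decays geometrically under strict complementarity and stays bounded away from zero otherwise. With $n$ observations it generically decays geometrically down to a floor that is polynomially small in $n$. Both the geometric order and the polynomial floor are attained.

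Third, keeping the active set affinely independent removes the floor for almost every linear term (Theorem~\ref{thm:affine}).

\subsection{Related Work}
Each drop step undoes an earlier insertion, so at most half of the iterations are drop steps. This count underlies the linear rates in \cite{LJJ15,BS17,PR19}. The authors of \cite{GIZ16} later proved linear convergence of stochastic variants without \eqref{H} \cite{GIZ17}, which does not decide whether \eqref{H} holds. For block-coordinate methods, \cite{Oso16} obtains a geometric decrease when no block would take a drop step, and \cite{BRZ23} modifies the method to avoid the difficulty.

Finite identification of the optimal face under strict complementarity goes back to \cite{GM86} and is quantified in \cite{BRZ20,Gar20}. These are the closest results to ours. They concern the vertices outside the optimal face, whereas our question concerns those inside it. We know of no earlier example with persistent drop steps under strict complementarity, and no earlier criterion for \eqref{H}. Carath\'eodory reduction and pivoting are used in \cite{BS17,WBP25} to keep the active set small. The proof of Theorem~\ref{thm:noise} follows the control and regeneration scheme of Markov chain theory \cite{MT09}; its new ingredient is the control in Lemma~\ref{lem:steer}.

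\subsection{Notation}
Norms are Euclidean or spectral. The polytope $\cP$ has vertex set $V$, diameter $D>0$ and pyramidal width $\delta\in(0,D]$ \cite{LJJ15}. The history before batch $k$ is drawn is $\cF_k$. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $k$ or $n$.

\section{Persistent Drop Steps in Empirical Risk Minimization}
\subsection{Problem description, notation and assumptions}
Throughout, $F$ is convex with an $L$-Lipschitz gradient. The model of \cite{GIZ16} is \eqref{erm} with $F_i(x)=f_i(a_i^\top x)+\ip bx$, and their method is Algorithm~\ref{alg} with $q=(1-\rho)^\alpha$, $0<\alpha<1$. We also allow $n=\infty$. In that case $F$ is an expectation and batch $k$ consists of $m_k=\lceil q^{-2k}\rceil$ independent draws. Ties are broken by any fixed rule.

\begin{algorithm}[h]
\caption{Semi-stochastic Frank-Wolfe algorithm with away-steps \cite{GIZ16}}
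\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x_1\in V$, $L$ and $q\in(0,1)$. Set $U_1=\{x_1\}$ and $\mu_{x_1}=1$.
\FOR{$k=1,2,\ldots$}
\STATE Draw $m_k=\lceil n/(1+nq^{2k})\rceil$ indices uniformly without replacement. Let $g_k$ be the average of their $\nabla F_i(x_k)$.
\STATE Find $\hat v\in\arg\min_{v\in V}\ip{g_k}{v}$ and $\hat u\in\arg\max_{u\in U_k}\ip{g_k}{u}$.
\IF{$\ip{g_k}{\hat v+\hat u-2x_k}\le0$}
\STATE Forward step: $d=\hat v-x_k$ and $\gamma_{\max}=1$.
\ELSE
\STATE Away step: $d=x_k-\hat u$ and $\gamma_{\max}=\mu_{\hat u}/(1-\mu_{\hat u})$.
\ENDIF
\STATE Set $\gamma=\min\{-\ip{g_k}{d}/(L\norm d^2),\gamma_{\max}\}$, or $\gamma=0$ if $d=0$. Set $x_{k+1}=x_k+\gamma d$.
\STATE Replace $\mu$ by $(1-\gamma)\mu+\gamma1_{\hat v}$ (forward) or $(1+\gamma)\mu-\gamma1_{\hat u}$ (away). Let $U_{k+1}$ be its support.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A drop step is an away step with $\gamma=\gamma_{\max}$. All those constructed below have $\gamma_{\max}<1$, as in the analysis of \cite{GIZ16}. Call $\ip{g_k}{x_k-v}$ the \emph{forward score} of $v\in V$, and $\ip{g_k}{u-x_k}$ the \emph{away score} of $u\in U_k$. The algorithm always takes a step of largest score.

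For a solution $x^*$, put $g^*=\nabla F(x^*)$ and $\cQ=\arg\min_{x\in\cP}\ip{g^*}{x}$. This face contains $x^*$. \emph{Strict complementarity} means that $x^*$ lies in its relative interior. We call the problem \emph{generic} if $x^*$ is unique and, for all nonempty $S,S'\subset V$,
\begin{align*}
2x^*\in\aff S+\aff S'\quad\Longrightarrow\quad\dim(\aff S+\aff S')\ge\dim\cQ .
\end{align*}
By Lemma~\ref{lem:generic}, this implies strict complementarity, and it holds for $F+\ip b\cdot$ for almost every $b$.

\subsection{The First Main Result}
\begin{Theorem}\label{thm:cycle}
For every integer $r\ge1$ there are a polygon $\cP$ with $r+3$ vertices, a starting vertex, and a nonempty open set of data $(a_1,a_2,y_1,y_2,b)\in\R^8$ such that the following hold for $n=2$, $F_i(x)=\frac12(a_i^\top x-y_i)^2+\ip bx$ and $L=\norm{\nabla^2F}$.
\begin{description}
\item[(a)] $F$ has condition number less than $2$, and its minimizer is interior to $\cP$.
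\item[(b)] With exact gradients, the types and vertices of the steps repeat with period $2r+2$, and each period contains $r$ drop steps. This remains true with exact line search.
\item[(c)] For every $q\in(0,1)$, with positive probability Algorithm~\ref{alg} stands still for finitely many iterations and then takes the steps in (b). Hence $\limsup_k\Prob(D^{(k)})>0$, and \eqref{H} fails for every $\beta$.
\end{description}
\end{Theorem}
\noindent All proofs are in the appendix.

The mechanism can be followed by hand. Take the quadrilateral with vertices
\begin{align}
0,\qquad w=(12,4),\qquad v_+=(2,2),\qquad v_-=(-3,0). \label{quad}
\end{align}
Let $F(x)=\frac12\norm{x-z}^2$ with $z$ just above the origin, and start at the origin. To first order, a step involving a vertex $v$ moves the error $e=x-z$ along $v$. In suitable units the first four iterations are as follows.
\begin{center}
\begin{tabular}{llll}
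$e$ & largest score & second largest & step size\\ \hline
$(0,-10)$ & toward $w$: $40$ & toward $v_+$: $20$ & $1/4$\\
$(3,-9)$ & toward $v_+$: $12$ & toward $v_-$: $9$ & $3/2$\\
$(6,-6)$ & away from $w$: $48$ & toward $v_-$: $18$ & $\min\{3/10,\,1/4\}$, a drop step\\
$(3,-7)$ & toward $v_-$: $9$ & toward $v_+$: $8$ & $1$
\end{tabular}
\end{center}
Now $e=(0,-7)$ and $w$ is inactive, so the pattern restarts at a smaller scale.

\medskip
\noindent\textbf{Remark:} Theorem~\ref{thm:cycle} limits the scope of \cite[Theorem~1]{GIZ16} without contradicting it, and the iterates in these examples still converge linearly. The block-coordinate method of \cite{GIZ16} is Algorithm~\ref{alg} when there is one block, so the corresponding assumption in their Theorem~2 can fail as well.

\section{Drop Steps under Nondegenerate Sampling Noise}
We now consider an arbitrary polytope, under three assumptions.
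\begin{description}
\item[A1] $F$ is $\sigma$-strongly convex.
\item[A2] $\norm{\nabla F_i(x)-\nabla F(x)}\le G$ on $\cP$. For some $\kappa,r_0>0$, the covariance of a single sampled gradient is at least $\kappa I$ at every $x\in\cP$ with $\norm{x-x^*}\le r_0$.
\item[A3] $q>\lambda$, where $\lambda=\{1-\sigma\delta^2/(16LD^2)\}^{1/4}$.
\end{description}
Assumption A3 says that the noise decays more slowly than the exact method converges. For a given problem, the choice $q=(1-\rho)^\alpha$ satisfies it when $\alpha$ is small enough. Let
\[
T=\sup\{k: U_{k+1}\ne U_k\}
\]
be the last iteration that changes the active set. A drop step at or after iteration $k$ implies $T\ge k$.

\begin{Theorem}\label{thm:noise}
Assume A1--A3 and let $n\le\infty$. There are $C,c>0$, depending only on $\cP,x^*,g^*,\sigma,L,G,\kappa,r_0$ and $q$, with the following properties.
\begin{description}
\item[(a)] If the problem is generic, or if $n=\infty$ and strict complementarity holds, then
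\[
\Prob(D^{(k)})\le\Prob(T\ge k)\le C\exp(-c\min\{k,\log n\})\qquad\text{for all }k\ge1.
\]
\item[(b)] If strict complementarity fails, then $\Prob(D^{(k)})\ge c$ whenever $C\le k\le c\log n$.
\end{description}
In particular, for $n=\infty$ the following are equivalent: $\Prob(D^{(k)})\to0$; $\Prob(D^{(k)})$ decays geometrically; strict complementarity holds.
\end{Theorem}

\begin{Theorem}\label{thm:sharp}
For every $q\in(0,1)$ there is a generic problem \eqref{erm} on the quadrilateral \eqref{quad}, with five equally frequent quadratic losses satisfying A1 and A2, such that
\[
\Prob\Big(\bigcup_{j\ge k}D^{(j)}\Big)\ge\exp(-C\min\{k,\log n\})\qquad\text{for all }k\ge1,
\]
both for $n=\infty$ and for all large multiples $n$ of five.
\end{Theorem}

\noindent\textbf{Remarks:}
\begin{description}
\item[1] Suppose $n=\infty$ and strict complementarity holds. Then \eqref{H} holds for some $\beta>0$ and all large $k$. After decreasing $\beta$ it holds for every $k$, unless some early iteration is a drop step with probability one.
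\item[2] Not every vertex of $\cQ$ need be selectable near $x^*$. Those that matter are
\[
W=\{v\in V\cap\cQ:\ v-x^*\text{ is a vertex of }\cK\},\qquad \cK=\conv\big((\cQ-x^*)\cup(x^*-\cQ)\big).
\]
The proof of (a) shows that the noise eventually gives each of them more weight than all later steps can remove. One large step toward a vertex is not enough, since the algorithm can undo it. Instead the noise first moves the iterate to a nearby point, from which forward steps to all the vertices of $W$ lead back to $x^*$.
\end{description}

\section{The Effect of the Vertex Representation Update}
The representation update in \cite{GIZ16} ends with an optional Carath\'eodory reduction. Carried out in full, it removes the floor in Theorem~\ref{thm:noise}. Assumptions A1--A3 are not needed here.

\begin{Theorem}\label{thm:affine}
Let $n<\infty$ and let the problem be generic. Suppose either that $\cQ$ is a simplex, or that after each iteration a fixed rule replaces the representation by one supported on an affinely independent subset of the active set. Then $\Prob(D^{(k)})=0$ for all large $k$.
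\end{Theorem}

\noindent\textbf{Remark:} Reducing only when more than $p+1$ vertices are active is not enough. The runs in Theorem~\ref{thm:cycle}(b) never have more than five active vertices. They also occur in a face of $\cP\times[0,1]^2\subset\R^4$ when $x_3+x_4+\frac12(x_3^2+x_4^2)$ is added to $F$ (subscripts here denote coordinates), and such a reduction is then never triggered.

\section{Conclusion, Discussion and Future Work}
Identifying the optimal face does not end the drop steps. With exact gradients they can take up almost half of all iterations. Under nondegenerate noise and with unlimited data, their probability vanishes exactly when strict complementarity holds. We leave three questions open.
\begin{description}
\item[1] Our exponent $c$ is not explicit, and we hold $q$ fixed as $n$ grows, whereas the constant $\rho$ of \cite{GIZ16} depends on $n$. How does the best exponent behave as $q\to1$?
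\item[2] Does every polytope other than a simplex carry an open set of strongly convex quadratics with infinitely many drop steps?
\item[3] Does Theorem~\ref{thm:noise} extend to randomly sampled blocks?
\end{description}

\appendix
\section*{Appendix}
\section{Some Useful Lemmas}
Write $h=F(x)-F(x^*)$. We use the following consequence of the pyramidal width inequality; see \cite{LJJ15} or \cite[Section~3]{PR19}. If $F$ is $\sigma$-strongly convex and $x$ has active set $U$, then
\begin{align}
\max_{u\in U,\,v\in V}\ip{\nabla F(x)}{u-v}\ge\delta\sqrt{2\sigma h}. \label{width}
\end{align}
The first lemma builds the usual count of drop steps into a potential. A superscript $+$ denotes a value after one step.

\begin{Lemma}\label{lem:contract}
Assume A1. Take one step with an arbitrary vector $g=\nabla F(x)+\varepsilon$, and let $R=\lambda^{-|U|}\sqrt h$. Then
\[
R^+\le\lambda R+C\norm\varepsilon\qquad\text{and}\qquad\gamma\norm d\le C(R+\norm\varepsilon),
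\]
where $C$ depends only on $\cP,\sigma,L$. If $x^*$ is not a vertex, each weight changes by at most $C(R+\norm\varepsilon)$, where $C$ also depends on $x^*$.
\end{Lemma}
\begin{proof}
Let $s=-\ip gd$. Since $L\gamma\norm d^2\le s$ and $\gamma\norm\varepsilon\norm d\le L\gamma^2\norm d^2/4+\norm\varepsilon^2/L$, the descent lemma gives
\begin{align}
h^+\le h-\gamma s/4+\norm\varepsilon^2/L. \label{descent}
\end{align}
Hence $L\gamma^2\norm d^2\le\gamma s\le4h+4\norm\varepsilon^2/L$, which bounds $\gamma\norm d$.

By \eqref{width}, $2s\ge\delta\sqrt{2\sigma h}-D\norm\varepsilon$, so $4s^2\ge\sigma\delta^2h-D^2\norm\varepsilon^2$. An unclipped step has $\gamma s\ge s^2/(LD^2)$. A forward step with $\gamma=1$ has
\[
\gamma s\ge\ip g{x-x^*}\ge h+\tfrac\sigma2\norm{x-x^*}^2-\norm\varepsilon\norm{x-x^*}\ge h-\norm\varepsilon^2/(2\sigma).
\]
In both cases \eqref{descent} gives $h^+\le\lambda^4h+2\norm\varepsilon^2/\sigma$, while $|U^+|\le|U|+1$. A drop step has $h^+\le h+\norm\varepsilon^2/L$ and $|U^+|=|U|-1$. The bound on $R^+$ follows in every case.

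Each weight changes by at most $\min\{1,\gamma\}$. Let $2c_0>0$ be the distance from $x^*$ to $V$. If $\norm{x-x^*}\le c_0$, then $\norm d\ge c_0$ and we use the bound on $\gamma\norm d$. Otherwise $1\le\norm{x-x^*}/c_0\le CR$.
\end{proof}

The next lemma is the familiar identification argument \cite{GM86,BRZ20}, stated for an inexact gradient.

\begin{Lemma}\label{lem:identify}
There is $\epsilon_0>0$ such that, if $\norm{x-x^*}\le\epsilon_0$ and $\norm{g-g^*}\le\epsilon_0$, then $\hat v\in\cQ$, and either $U\subset\cQ$ or the step drops a vertex outside $\cQ$. Thus $U\subset\cQ$ after $|V|$ consecutive such steps.
\end{Lemma}
\begin{proof}
We may assume $\cQ\ne\cP$. Let $\Delta=\min_{v\in V\setminus\cQ}\ip{g^*}{v-x^*}>0$. For every vertex, $\ip g{v-x}=\ip{g^*}{v-x^*}+O(\epsilon_0)$. So $\hat v\in\cQ$, and its forward score is $O(\epsilon_0)$. If $U\not\subset\cQ$, then $\hat u\notin\cQ$ and its away score is at least $\Delta/2$. The away step is therefore chosen, with unclipped size at least $\Delta/(2LD^2)$. But $\mu_{\hat u}\le\ip{g^*}{x-x^*}/\Delta=O(\epsilon_0)$, so the step is a drop step.
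\end{proof}

Generic strict complementarity is known \cite{DL11}. We need slightly more.

\begin{Lemma}\label{lem:generic}
For almost every $b$, the problem with objective $F+\ip b\cdot$ is generic. In a generic problem:
\begin{description}
\item[(i)] $x^*\notin\aff S$ whenever $S\subset V$ and $\dim\aff S<\dim\cQ$; in particular, strict complementarity holds;
\item[(ii)] for every vertex $u$ of $\cQ$ outside $W$, the point $u-x^*$ is in the relative interior of $\cK$.
\end{description}
\end{Lemma}
\begin{proof}
The optimal value is concave in $b$ and every solution is a supergradient, so the solution is unique for almost every $b$. Fix a face $\cQ$ and a set $E=\frac12(\aff S+\aff S')$ with $\dim E<\dim\cQ$. If this pair violates genericity, then $b=y-\nabla F(x)$ for some $x\in E\cap\cP$ and $y\perp\cQ-\cQ$. Such $b$ form a Lipschitz image of a subset of an affine space of dimension $\dim E+p-\dim\cQ<p$, which is a null set. There are finitely many pairs.

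Part (i) is the case $S=S'$. For (ii), suppose $u-x^*$ lies on the relative boundary of $\cK$ and is not a vertex. Choose $w$ in the span of $\cK$ with $\ip w{u-x^*}=1=\max_{y\in\cK}\ip wy$. Let $S$ and $S'$ be the sets of vertices $v$ of $\cQ$ where $\ip w{v-x^*}$ equals $1$ and $-1$. There is a convex combination
\[
u-x^*=\sum_{v\in S\setminus\{u\}}\alpha_v(v-x^*)+\sum_{v\in S'}\beta_v(x^*-v).
\]
Since $u$ is a vertex of $\cQ$, the sum $B=\sum\beta_v$ is positive. Therefore
\[
2x^*=B^{-1}\Big(u-\sum\alpha_vv\Big)+B^{-1}\sum\beta_vv\in\aff S+\aff S'.
\]
The directions of this affine space lie in the span of $\cK$ and are orthogonal to $w$. So its dimension is less than $\dim\cQ$, a contradiction.
\end{proof}

From now on put $\varepsilon_k=g_k-\nabla F(x_k)$, $Z_k=q^{-k}\varepsilon_k$ and $k_n=\lfloor\log n/(2\log(1/q))\rfloor$, with $k_\infty=\infty$.

\begin{Lemma}\label{lem:noise}
Assume A2.
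\begin{description}
\item[(i)] $\Prob(\norm{Z_k}>t\mid\cF_k)\le Ce^{-ct^2}$ for all $k$ and all $t\ge0$.
\item[(ii)] For all $M,\vartheta>0$ there are $m_0,\pi>0$ such that $\Prob(\norm{Z_k-z}<\vartheta\mid\cF_k)\ge\pi$ whenever $z$ is $\cF_k$-measurable, $\norm z\le M$, $\norm{x_k-x^*}\le r_0$ and $\min\{m_k,n-m_k\}\ge m_0$. The last condition holds for $C\le k\le k_n$.
\end{description}
\end{Lemma}
\begin{proof}
Write $m=m_k$, so that $1/m-1/n\le q^{2k}$. Hoeffding's inequality holds with or without replacement \cite{Hoe63}. If $m\le n/2$, it shows that each coordinate of $\varepsilon_k$ is sub-Gaussian with variance proxy $G^2/m\le2G^2q^{2k}$. If $m>n/2$, applying it to the omitted indices gives the proxy $G^2(n-m)/m^2\le2G^2q^{2k}$. This proves (i).

If (ii) failed, there would be a sequence of instances with $\min\{m,n-m\}\to\infty$ and probabilities tending to zero. Along a subsequence the centers converge and the covariances tend to some $\Sigma\succeq\kappa I$. Also $q^{-2k}(1/m-1/n)\to1$. For uniformly bounded populations with variance bounded below, the standardized sample mean is asymptotically normal when $\min\{m,n-m\}\to\infty$ \cite{Haj60}; for $n=\infty$ this is Lindeberg's theorem. By the Cram\'er--Wold device, $Z_k$ converges in law to $N(0,\Sigma)$. This law charges every open ball, a contradiction. Finally, $k\le k_n$ implies $q^{-2k}/2\le m_k\le\lceil n/2\rceil$, which gives the last claim.
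\end{proof}

Let $R_k$ be the potential of Lemma~\ref{lem:contract} at iteration $k$, and let $Y_k=q^{-k}R_k$. Under A1--A3,
\begin{align}
Y_{k+1}\le\theta Y_k+C\norm{Z_k},\qquad\theta=\lambda/q<1. \label{drift}
\end{align}
In particular $\E Y_k\le C$. The next lemma is deterministic. It describes a noise pattern that makes all of $W$ permanently active.

\begin{Lemma}\label{lem:steer}
Assume A1, strict complementarity and $\dim\cQ\ge1$. For every $M\ge1$ there are $N,M',k_0$ with the following property. If $t\ge k_0$ and $Y_t\le M$, there are $\cF_i$-measurable vectors $z_i$ with $\norm{z_i}\le M'$ such that the conditions
\begin{align}
\norm{Z_i-z_i}\le1\quad(t\le i<t+N),\qquad\norm{Z_{t+N+i}}\le M+i\quad(i\ge0) \label{pattern}
\end{align}
imply $W\subset U_k$ for every $k\ge t+N$. Moreover, $\norm{x_i-x^*}\le r_0$ for $t\le i<t+N$, as long as the conditions before time $i$ hold.
\end{Lemma}
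\begin{proof}
Translate so that $x^*=0$. Then $g^*$ is orthogonal to $\cQ$, and $0$ is not a vertex. Let $W=\{v_1,\ldots,v_J\}$. Since $v_j$ is a vertex of the symmetric polytope $\cK$, there is $w_j$ with
\[
\ip{w_j}{v_j}=1,\qquad|\ip{w_j}{v}|<1\quad\text{for all vertices }v\ne\pm v_j\text{ of }\cQ.
\]
Choose $\alpha_J,\ldots,\alpha_1\ge1$, in this order, so large that $y_j=\sum_{l\ge j}\alpha_lv_l$ satisfies $\ip{w_j}{y_j}>0$. Put $y_{J+1}=0$.

Take an integer $N_1\ge|V|$ and a number $\Lambda\ge1$, and set
\[
N=N_1+J,\qquad\eta=\Lambda q^t,\qquad\zeta=\lambda^{N_1}+1/\Lambda+\eta.
\]
The implied constants below do not depend on $N_1$, $\Lambda$ or $t$. We can therefore make $\zeta$ as small as needed by choosing first $N_1$ and $\Lambda$, and then $k_0$. We will prescribe vectors $\bar g_i$ and set $z_i=q^{-i}(\bar g_i-\nabla F(x_i))$, or $z_i=0$ once a condition has failed. The first part of \eqref{pattern} then gives $\norm{g_i-\bar g_i}\le\eta/\Lambda$.

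\emph{Phase 1: moving to a nearby point.} By strict complementarity, $x^\circ=-\eta y_1$ lies in $\cQ$ for small $\eta$. Hence it minimizes
\[
F^\circ(x)=\ip{g^*}x+\tfrac L2\norm{x-x^\circ}^2
\]
over $\cP$. For $N_1$ iterations prescribe $\bar g_i=\nabla F^\circ(x_i)$. Lemma~\ref{lem:contract} applies to $F^\circ$ with the same $\lambda$. Its potential at time $t$ is $O(\eta)$, because $\ip{g^*}{x_t}$ and $\norm{x_t}^2$ are $O(R_t^2)$. Thus
\[
\norm{x_i-x^\circ}\le C\eta(\lambda^{i-t}+1/\Lambda)\qquad(t\le i\le t+N_1).
\]
In particular $x_i$ and $g_i-g^*$ are $O(\eta)$, so Lemma~\ref{lem:identify} applies. The phase ends with $U\subset\cQ$ and $x=-\eta(y_1+O(\zeta))$.

\emph{Phase 2: returning through $W$.} For $j=1,\ldots,J$ prescribe $\bar g=g^*-\eta b_jw_j$, where $b_j=L\alpha_j\norm{v_j}^2$. Suppose inductively that $U\subset\cQ$ and $x=-\eta(y_j+O(\zeta))$. We have $g-g^*=-\eta b_j(w_j+O(\zeta))$, so Lemma~\ref{lem:identify} and the choice of $w_j$ give $\hat v=v_j$. If $\hat u\ne-v_j$, then
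\[
\ip g{\hat v+\hat u-2x}=-\eta b_j\big(1+\ip{w_j}{\hat u}+O(\zeta)\big)<0.
\]
If $\hat u=-v_j$, then
\[
\ip g{\hat v+\hat u-2x}=-2\ip{g-g^*}{x}=-2\eta^2b_j\big(\ip{w_j}{y_j}+O(\zeta)\big)<0.
\]
In both cases the step is a forward step toward $v_j$. Its size is $\eta(\alpha_j+O(\zeta))$, and it leads to $x^+=-\eta(y_{j+1}+O(\zeta))$. At time $t+N$, therefore, every $v_j$ has weight at least $\eta/2$, while $x\in\cQ$ and $\norm x=O(\zeta\eta)$. Since $h\le L\norm x^2/2$ on $\cQ$, we get $R_{t+N}=O(\zeta\eta)$.

In both phases $x_i$ and $\bar g_i-\nabla F(x_i)$ are $O(\eta)$. So $\norm{x_i}\le r_0$, and we may take $M'=C\Lambda q^{-N}$.

\emph{Phase 3: all later steps.} The second part of \eqref{pattern} gives $\sum_{i\ge t+N}\norm{\varepsilon_i}\le Cq^t=O(\zeta\eta)$. Summing the recursion of Lemma~\ref{lem:contract} gives $\sum_{i\ge t+N}R_i=O(\zeta\eta)$. By the last part of that lemma, the total later change of any weight is $O(\zeta\eta)$. This is less than $\eta/2$ for small $\zeta$.
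\end{proof}

\section{Proof of Theorem \ref{thm:cycle}}
Consider a polygon whose vertices are $0$, a vertex $v_-$ on the negative horizontal axis, a vertex $v_+$, and some \emph{temporary} vertices. Its \emph{tangent recursion} acts on a vector $e\in\R^2$ and on weights $\nu_v\ge0$ of the temporary vertices. Every vertex has forward score $-\ip ev$. The vertices $0,v_+,v_-$ and the temporary vertices of positive weight have away score $\ip ev$. Let $s$ be the largest score.
\begin{itemize}
\item A forward step toward $v$ has size $\gamma=s/\norm v^2$. It adds $\gamma v$ to $e$, and adds $\gamma$ to $\nu_v$ if $v$ is temporary.
\item An away step from a temporary $v$ has size $\gamma=\min\{\nu_v,s/\norm v^2\}$. It subtracts $\gamma v$ from $e$ and $\gamma$ from $\nu_v$.
\end{itemize}
A \emph{strict cycle} is a finite run from $e=(0,-1)$, $\nu=0$ with three properties. The largest score is always attained uniquely. Every away step is from a temporary vertex and has $\nu_v<s/\norm v^2$. The last step is toward $v_-$ and ends with $\nu=0$ and $e=(0,-\chi)$ for some $\chi>0$. Every step decreases $\norm e$, so $\chi<1$. The table following \eqref{quad}, divided by ten, is a strict cycle.

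\begin{Lemma}\label{lem:transfer}
Given a strict cycle, there are $\eta,\eta'>0$ with the following property. Let $F(x)=\frac12(x-z)^\top H(x-z)$, and let $x\ne z$ have active set in $\{0,v_+,v_-\}$. Suppose that $\norm{H-I}$, $|L-1|$, $\norm z$ and $\norm{x-z}$ are less than $\eta'$, and that $(x-z)/\norm{x-z}$ is within $\eta$ of $(0,-1)$. Then the algorithm with exact gradients repeats the steps of the cycle forever. The same holds with exact line search.
\end{Lemma}
\begin{proof}
Let $\varrho$ be the initial value of $\norm{x-z}$. Divide the error $x-z$, the scores, the step sizes and the temporary weights by $\varrho$. With $x=z+\varrho e$, a step toward or away from $v$ becomes
\[
e^+=e\pm\gamma(v-x),\qquad\nu^+=(1\mp\varrho\gamma)\nu\pm\gamma1_v,
\]
where $1_v=0$ if $v$ is not temporary. Its score is $\mp\ip{He}{v-x}$. Its unclipped size is the score divided by $L\norm{v-x}^2$, or by $(v-x)^\top H(v-x)$ under line search. Its maximal size is $1/\varrho$ for a forward step and $\nu_v/(1-\varrho\nu_v)$ for an away step.

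At $(\varrho,z,H,L)=(0,0,I,1)$ these formulas give the tangent recursion, and all comparisons in the cycle are strict. By continuity, there is $\eta>0$ such that the same steps are taken whenever the initial $e$ and these parameters are within $\eta$ of their reference values. An inactive vertex among $0,v_\pm$ only removes a competitor. For small $\eta$, the final $e$ has norm less than $1$ and second coordinate at most $-\chi/2$. Every temporary vertex has been dropped.

A tangent step toward $v_-$ annihilates the first coordinate of any vector. So if the parameters are within $\eta'$ of their reference values, the first coordinate of the final $e$ is $O(\eta')$, uniformly in the initial $e$. For $\eta'$ much smaller than $\eta$, the hypotheses therefore hold again at the end of the cycle. Induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
For $\omega>0$ take the points
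\[
0,\qquad v_-=(-1,0),\qquad w_i=(16^i,\,2^i\omega)\quad(0\le i\le r).
\]
The chain $v_-,w_0,\ldots,w_r$ has slopes $\omega/2$ and $8^{-i}\omega/15$ for $0\le i<r$, which decrease strictly. The origin lies below the chord from $v_-$ to $w_r$. So these are the $r+3$ vertices of a polygon, and $(0,1)$ points into its interior from the origin. Let $v_+=w_0$, and let $w_1,\ldots,w_r$ be temporary.

\emph{A strict cycle.} Write $e=(\omega t,-y)$ and $\ell_i=16^i\nu_{w_i}/\omega$, and divide all scores by $\omega$. The forward score of $w_i$ is $2^iy-16^it$, and that of $v_-$ is $t$. In these variables the step formulas extend continuously to $\omega=0$. There $y$ stays equal to $1$, and the forward score of $w_i$ is
\[
2^i(1-t/t_i),\qquad t_i=8^{-i}.
\]
An unclipped step on $w_i$ moves $t$ to $t_i$, and one on $v_-$ moves $t$ to $0$. A step on a temporary $w_i$ changes $\ell_i$ and $t$ by the same amount. We first follow this limiting recursion.

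For $i\ge1$, say that the run is in state $i$ if $7t_i/8\le t\le t_i$, the only active temporary vertex is $w_i$, and $\ell_i\le t_i$. In state $0$ we require $7/8\le t\le1$ and no active temporary vertex. At $t=0$ the unique largest score is $2^r$, and the step toward $w_r$ leads to state $r$.

In state $i\ge1$, the forward score of $w_{i-1}$ is at least $\frac78\,2^{i-1}$. That of $w_i$ is at most $\frac14\,2^{i-1}$. Those of $w_j$ are at most $2^{i-2}$ for $j<i-1$ and negative for $j>i$. That of $v_-$ is at most $1/8$, and no away score is positive. So the step is toward $w_{i-1}$. It moves $t$ to $t_{i-1}$, by a positive amount less than $t_{i-1}$.

Now the away score of $w_i$ is $7\cdot2^i$, and every other score is at most $\max\{1,2^{i-2}\}$. The unclipped away step would decrease $t$ by $7t_i>\ell_i$. So $w_i$ is dropped, and $t=t_{i-1}-\ell_i\ge7t_{i-1}/8$. This is state $i-1$.

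In state $0$, the forward score of $v_-$ is at least $7/8$ and every other score is at most $1/8$. The step toward $v_-$ returns $t$ to $0$. The run has $2r+2$ steps, of which $r$ are drop steps.

All comparisons were strict, so the same steps are taken for small $\omega>0$. The last step still gives $t=0$ exactly, and $y$ stays positive. Fix such an $\omega$. We have a strict cycle.

\emph{The data.} Start at $x_1=0$. Take $z=(0,\epsilon)$ with $\epsilon>0$ so small that $z$ is interior and Lemma~\ref{lem:transfer} applies. Let $a_1=(\sqrt2,0)$, $a_2=(0,\sqrt2)$ and $b=(y_1,y_2)/\sqrt2-z$. Then
\[
\nabla F(x)=x-z,\qquad\nabla F_1(0)=(-y_1,y_2)/\sqrt2-z.
\]
Choose $y_1,y_2$ so that $\ip{\nabla F_1(0)}{v}>0$ for every vertex $v\ne0$. This condition, part (a), and the hypotheses of Lemma~\ref{lem:transfer} all persist under small changes of the data. This proves (a) and (b).

Finally, $m_k=1$ for finitely many initial iterations and $m_k=2$ afterwards. With positive probability every batch of size one consists of the first observation. Then $\hat v=\hat u=0$, and the iterate does not move until the gradient is exact. This proves (c).
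\end{proof}

\section{Proof of Theorem \ref{thm:noise}}
\begin{proof}[Proof of (a)]
Strict complementarity holds in both cases. By enlarging $C$, we may assume that $k$ and $n$ are large.

\emph{Step 1: localization.} Since $\E(Y_j+\norm{Z_j})\le C$, Markov's inequality and a union bound show that
\begin{align}
R_j+\norm{\varepsilon_j}\le q^{3j/4}\qquad\text{for all }j\ge k-|V|, \label{local}
\end{align}
except with probability $Ce^{-ck}$. On this event, Lemma~\ref{lem:identify} gives $U_j\subset\cQ$ and $\hat v\in\cQ$ for all $j\ge k$. If $\cQ$ is a point, we are done. Assume $\dim\cQ\ge1$.

\emph{Step 2: all of $W$ becomes permanently active.} Let $\theta_1=(1+\theta)/2$. By \eqref{drift} and Lemma~\ref{lem:noise}(i), we can choose $M$ so large that $\E(Y_{j+1}\mid\cF_j)\le\theta_1Y_j$ whenever $Y_j>M$, and so that the second part of \eqref{pattern} has probability at least $1/2$ given $\cF_{t+N}$. For a stopping time $f$, the first property yields, on $\{f<\infty\}$,
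\begin{align}
\Prob(Y_f>M,\ldots,Y_{f+j}>M\mid\cF_f)\le\theta_1^jY_f/M. \label{return}
\end{align}
Take $N,M',k_0$ from Lemma~\ref{lem:steer}. Take $\pi$ from Lemma~\ref{lem:noise}(ii), with center bound $M'$ and radius $1$, and enlarge $k_0$ so that it applies for $k_0\le i\le k_n$.

An \emph{attempt} starting at a time $t\ge k_0$ with $Y_t\le M$ succeeds if all of \eqref{pattern} holds. For $t\le k_n-N$, its conditional probability of success is at least $\pi^N/2$. If it fails, let $f$ be one plus the first time at which \eqref{pattern} is violated, and start the next attempt at the first $t'\ge f$ with $Y_{t'}\le M$. If it succeeds, put $f=t'=\infty$. Both are stopping times.

Lemma~\ref{lem:noise}(i) and \eqref{drift} give $\Prob(f=t+l\mid\cF_t)\le Ce^{-cl}$ and $\E(Y_{t+l}^2\mid\cF_t)\le C$. By \eqref{return} and the Cauchy--Schwarz inequality,
\[
\Prob(f=t+l,\ t'=f+j\mid\cF_t)\le Ce^{-c(l+j)}.
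\]
Hence there is a constant $a>0$ such that
\[
\E\big(e^{a(t'-t)};\,f<\infty\mid\cF_t\big)\le1-\pi^N/4\qquad\text{on }\{t\le k_n-N\}.
\]
Let $t_1$ be the first time $t\ge k_0$ with $Y_t\le M$, and let $t_2,t_3,\ldots$ be the later starting times. By \eqref{return}, $\E e^{at_1}\le C$ after decreasing $a$ if necessary.

Put $\bar k=\min\{k,k_n\}-N$. Suppose that every attempt started by time $\bar k$ fails. Then for some $l$ we have $\bar k<t_l<\infty$, while attempts $1,\ldots,l-1$ all started by time $\bar k$ and failed. By Markov's inequality and successive conditioning, this has probability at most
\[
e^{-a\bar k}\,\E e^{at_1}\sum_{l\ge1}(1-\pi^N/4)^{l-1}\le Ce^{-a\bar k}.
\]
Outside this event, Lemma~\ref{lem:steer} gives $W\subset U_j$ for all $j\ge k$.

\emph{Step 3: the other vertices of $\cQ$.} Work on the events of Steps 1 and 2, and let $j\ge k$. There is no forward step of size one, because $x_{j+1}$ is close to $x^*$, which is not a vertex. So the active set can change only through a nonzero step toward or away from a vertex $u$ of $\cQ$ outside $W$.

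Since $W\subset U_j$, such a step requires $|\ip{g_j}{u-x_j}|\ge\max_{v\in W}|\ip{g_j}{v-x_j}|$. Let $g'$ be the projection of $g_j$ onto the span of $\cK$. It is nonzero because the step is nonzero. As $u-x^*\in\cK$, we obtain
\begin{align}
0\le\max_{v\in W}|\ip{g'}{v-x^*}|-|\ip{g'}{u-x^*}|\le2\norm{g'}\norm{x_j-x^*}. \label{tie}
\end{align}
The maximum is the support function of $\cK$ at $g'$. In a generic problem, Lemma~\ref{lem:generic}(ii) makes the middle expression at least $c\norm{g'}$. This contradicts \eqref{local} for large $k$, so $T<k$.

Now let $n=\infty$, without genericity. By \eqref{local}, $\norm{g'}\le\norm{g_j-g^*}\le Cq^{3j/4}$. So \eqref{tie} implies $|\ip{g_j}{y}|\le Cq^{3j/2}$ for one of the finitely many vectors $y=(u-x^*)\pm(v-x^*)$ with $v\in W$. These vectors are nonzero because $u\notin W$. Given $\cF_j$, with $\norm{x_j-x^*}\le r_0$, the quantity $\ip{g_j}y$ is an average of $m_j$ independent, identically distributed bounded variables of variance at least $\kappa\norm y^2$. By the Berry--Esseen theorem, the event has conditional probability at most
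\[
C\big(q^{3j/2}m_j^{1/2}+m_j^{-1/2}\big)\le Cq^{j/2}.
\]
Summing over $j\ge k$ completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Since $x^*$ is on the relative boundary of $\cQ$, there is $w$ such that $\ip w{x-x^*}$ is nonnegative on $\cQ$ and not identically zero. Let $V_+$ be the set of vertices of $\cQ$ where it is positive, and scale $w$ so that it is at least $1$ on $V_+$.

Let $k\le k_n$ be large and put $t=k-|V|-1$. For a large constant $M$, $\Prob(Y_t\le M)\ge1/2$. On this event require that
\[
\norm{g_i-(g^*-q^iw)}\le q^i/(8D)\qquad(t\le i<k).
\]
If $Y_i$ is bounded, so is $q^{-i}(\nabla F(x_i)-g^*)$. The requirement then asks that $Z_i$ lie in a ball of fixed radius and bounded center, and by \eqref{drift} it keeps $Y_{i+1}$ bounded. By Lemma~\ref{lem:noise}(ii), all $|V|+1$ requirements hold with probability at least $c$, and then $Y_k\le C$.

Lemma~\ref{lem:identify} gives $U_{k-1}\subset\cQ$. For $i=k-1$ and every vertex $v$ of $\cQ$, the number $q^{-i}\ip{g_i}{x_i-v}$ is within $1/4$ of $\ip w{v-x^*}$. So iteration $k-1$ is a forward step of positive size toward a vertex of $V_+$. Thus $U_k\subset\cQ$, and $U_k$ meets $V_+$.

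Finally, require $\norm{g_k-(g^*+\Lambda q^kw)}\le q^k/(8D)$ for a constant $\Lambda\ge1$. This too has conditional probability bounded below. Then $\hat u\in V_+$ has away score at least $3\Lambda q^k/4$, while every forward score is at most $\Lambda q^k/4$. The away step is chosen, with unclipped size at least $3\Lambda q^k/(4LD^2)$. But
\[
\mu_{\hat u}\le\ip w{x_k-x^*}\le Cq^k,
\]
with $C$ independent of $\Lambda$. For large $\Lambda$, iteration $k$ is therefore a drop step.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Start at the vertex $0$ of \eqref{quad}, with $L=1$. Let $F_i(x)=\frac12\norm{x-z+\xi_i}^2$, where $\xi_i$ takes the five values $0$, $\pm(-1,4)$, $\pm(1,0)$ equally often. Let $z=(0,\epsilon)$ with $\epsilon=q^{k_0}$, for a large constant $k_0$ fixed below. Assumptions A1 and A2 hold, and the law of the noise depends on neither $x$ nor $z$. No two vertices have the same first coordinate, so the problem is generic for all but finitely many $\epsilon$.

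\emph{Waiting.} For $k<k_0$, require every sampled $\xi_i$ to equal $(-1,4)$. For large $n$ this has probability bounded below. It keeps the iterate at $0$, since $(-1,4)-z$ has positive inner product with the other three vertices.

\emph{Keeping $w$ inactive.} Suppose $x$ is near $0$ and $U\subset\{0,v_+,v_-\}$. By the table following \eqref{quad}, a gradient in a narrow cone around $(3,-9)$ gives a forward step toward $v_+$. One in a narrow cone around $(3,-7)$ gives a forward step toward $v_-$. Unclipped step sizes scale with the length of the gradient.

Put $\psi_\pm(x)=\mu_{v_\pm}/\mu_0$, using barycentric coordinates in the triangle $\{0,v_+,v_-\}$. A step of size $\gamma$ toward $v_\pm$ increases $\psi_\pm$ by $\gamma/((1-\gamma)\mu_0)$ and leaves $\psi_\mp$ unchanged. Since $z=\epsilon(v_+/2+v_-/3)$, both $\psi_\pm(z)$ are positive and of order $\epsilon$.

Fix a small $\tau>0$ with $(1+\tau)q^2<1-\tau$. From iteration $k_0$ on, alternate steps toward $v_+$ and $v_-$ so that, after the $l$th pair,
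\begin{align}
(1-\tau)q^{2l}\le1-\psi_\pm(x)/\psi_\pm(z)\le(1+\tau)q^{2l}. \label{track}
\end{align}
At iteration $k$, the admissible step sizes form an interval whose length and endpoints are of order $q^k$, and $\nabla F(x_k)=O(q^k)$. So it suffices that $Z_k$ fall in a ball of radius $c$ whose center has norm at most $C$. These constants depend on $q$ and $\tau$, but not on $k_0$ once $k_0$ is large. Lemma~\ref{lem:noise}(ii) supplies $m_0$ and $\pi$. Fix $k_0$ so large that $\epsilon$ is small and $q^{-2k_0}\ge2m_0$. For large $n$, each of these steps has conditional probability at least $\pi$, as long as $n-m_k\ge m_0$.

\emph{One late drop step.} Let $k_0\le k\le k_n-1$, and follow this plan through iteration $k-1$. A gradient near $q^k(0,-1)$ then inserts $w$ with weight close to $q^k/40$. A following gradient near $q^k(1,0)$ selects the away step from $w$, with unclipped size close to $3q^k/40$. This is a drop step. By Lemma~\ref{lem:noise}(ii), $\Prob(D^{(k+1)})\ge c\pi^k$. This proves the theorem for $k\le k_n-1$, and in particular for $n=\infty$.

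\emph{Infinitely many drop steps.} Let $n<\infty$, so that $n-m_k=\lfloor n^2q^{2k}/(1+nq^{2k})\rfloor$. Follow the plan through the last complete pair with $n-m_k\ge m_0$. This takes $O(\log n)$ iterations. Afterwards only $O(1)$ iterations have $m_k<n$, and each omits $O(1)$ observations. With probability bounded below, all the omitted observations have $\xi_i=0$, and then every remaining gradient is exact.

By \eqref{track}, when the plan ends we have $\norm{x-z}=O(\epsilon)$, and the direction of $x-z$ is within $O(\tau+\epsilon)$ of $(0,-1)$. For small $\tau$ and $\epsilon$, Lemma~\ref{lem:transfer} shows that every fourth iteration from then on is a drop step. The whole event has probability at least $n^{-C}$, which proves the theorem for $k\ge k_n$.
\end{proof}

\section{Proof of Theorem \ref{thm:affine}}
\begin{proof}
Since $m_k=n$ for large $k$, there are finitely many sample paths, and it suffices to treat one. Once the gradient is exact, we use \eqref{descent}, which does not need strong convexity. Together with $s\ge h$, it shows that $h$ never increases, and that it decreases by at least $\frac14\min\{h,h^2/(LD^2)\}$ at every step other than a drop step. Fewer than $|V|$ drop steps can occur in a row. Hence $h\to0$, and $x_k\to x^*$ by uniqueness.

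The reduction adds no vertices, so Lemma~\ref{lem:identify} gives $U_k\subset\cQ$ for large $k$. Under either hypothesis $U_k$ is then affinely independent. A drop step would put $x_{k+1}$ in $\conv(U_k\setminus\{\hat u\})$, which has dimension less than $\dim\cQ$. By Lemma~\ref{lem:generic}(i), $x^*$ has positive distance from the finitely many sets of this kind. So there are no drop steps for large $k$.
\end{proof}

\end{document}
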